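# The Price of an Unreachable Setpoint: Order-Optimal Data-Driven Tracking MPC under Small Noise and Slow Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the optimal reachable equilibrium of an unknown, slowly drifting linear system can be tracked when disturbances and measurement noise are bounded by a small number $\varepsilon$. The system is minimal, belongs to a compact class, and may be unstable. The constraints are compact and convex, and the steady-state problem is strictly feasible and strongly convex. The answer is a geometric quantity $\rho(\varepsilon)$, up to constant factors in the error and in $\varepsilon$. One data-driven model predictive control (MPC) scheme attains it for all systems and setpoints at once, if it starts near a known equilibrium and the drift rate $\delta$ is at most a small multiple of $\varepsilon/\log(1/\varepsilon)$. The scheme needs no offline data and keeps hard constraints under arbitrary bounded setpoint changes. Conversely, for any $\delta>0$, every deterministic controller incurs an error of this order, either at the given system or at a nearby one. For polytopic constraints, $\rho(\varepsilon)$ has order $\varepsilon$ or $\sqrt\varepsilon$, and we give an exact criterion. If the dynamics limit the optimum and leave it a free direction, no controller is input-to-state stable. If such an optimum also depends Lipschitz continuously on the system, the optimal root-mean-square error has order $\varepsilon+\varepsilon^{2/5}\delta^{1/5}$ for $0<\delta\le\varepsilon$.

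## 1. Introduction

The fundamental lemma of Willems et al. (2005) allows a predictive controller to use measured trajectories in place of a model (Coulson et al., 2019; Berberich et al., 2021). Berberich et al. (2020) combine this idea with the artificial equilibria of Limon et al. (2008). Their scheme accepts any setpoint, which matters because the user of an unknown system cannot tell which setpoints are reachable. With exact data, it exponentially stabilizes the optimal reachable equilibrium. Guarantees under measurement noise are left as an open problem.

Several later works address parts of this problem. Berberich et al. (2022) update the data online and prove practical stability under input constraints, assuming that the closed loop is persistently exciting. Wang and Angeli (2026), Yang et al. (2026) and Nguyen (2026) give robust designs, and Faro et al. (2026) an offset-free design, from a fixed record of a time-invariant system. Köhler (2026) allows drifting parameters and bounds the cumulative tracking error by the noise energy and the parameter variation. That result assumes that the target is reachable for every admissible parameter. None of these works determines what accuracy is possible for an unreachable setpoint.

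The difficulty is that optimality of an equilibrium generally depends on how the system would respond elsewhere. A controller at rest cannot observe this response, and probing it causes tracking errors. This conflict goes back to Feldbaum (1960). It is well known in real-time optimization (Marchetti et al., 2010), and Lawrence et al. (2021) avoid it by structural conditions on the uncertainty. Related noise limits are known for static zeroth-order optimization (Pasechnyuk-Vilensky et al., 2023).

In this paper, we quantify the conflict for constrained dynamical systems under small noise and Assumption 3 below. We define a *resolution* $\rho(\varepsilon)$ of the steady-state problem and prove four results.

- A data-driven tracking MPC scheme, started near a known equilibrium, satisfies the constraints at all times. Under slow drift, it tracks the optimum with an error of order $\rho$ (Theorem 9).
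- No deterministic controller improves on this order at a given system and at all nearby ones, however slow the drift (Theorem 11).
- At a *sensitive* optimum, which is limited by the dynamics and has a free direction, nominal convergence and robustness exclude each other (Theorem 13).
- At a sensitive optimum that depends Lipschitz continuously on the system, the optimal root-mean-square error has order $\varepsilon+\varepsilon^{2/5}\delta^{1/5}$ (Theorem 15).

The first two results need neither a differentiable optimum nor a nondegenerate active set. Every exponent of $\varepsilon$ between $1/2$ and $1$ occurs.

Section 2 introduces the setting and the resolution. Section 3 contains the scheme and its guarantees, and Section 4 the lower bounds and the mean-square result. An example follows in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ for the integers from $a$ to $b$, $\mathbf 1$ for a vector of ones, and $\|w\|_M^2=w^\top Mw$. The symbol $\|\cdot\|$ denotes the maximum norm or its induced norm. Distances and closed balls $\mathbb B(w,a)$ refer to this norm. For a sequence $w$, the vector $w_{[a,b]}$ stacks $w_a,\dots,w_b$. The columns of the Hankel matrix $H_\ell(w)$ are the consecutive windows of length $\ell$. A sequence is persistently exciting of order $\ell$ if this matrix has full row rank. Constants, including those hidden in $O(\cdot)$, never depend on $\varepsilon$, $\delta$, the time, or the realization of noise and drift.

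### 2.2 System class and data-driven representation

We consider

$$
x_{t+1}=A_tx_t+B_tu_t+e_t+d_t,\qquad y_t=C_tx_t+D_tu_t+f_t,\qquad \tilde y_t=y_t+v_t, \tag{1}
$$

with $n\ge1$ states, $m\ge1$ inputs and $p\geq 1$ outputs. The parameter $\theta_t=(A_t,B_t,C_t,D_t,e_t,f_t)$ is unknown. A *scenario* $\{\theta_t,d_t,v_t\}$ is *admissible* if

$$
\theta_t\in\Theta,\qquad \|\theta_{t+1}-\theta_t\|\le\delta,\qquad \|d_t\|,\|v_t\|\le\varepsilon .
$$

Let $w=(u,y)\in\mathbb R^q$ with $q=m+p$. The constraints are $w_t\in\mathbb W=\mathbb U\times\mathbb Y$. A *controller* is any deterministic rule that computes $u_t$ from the setpoints and from $\{u_s,\tilde y_s\}_{s<t}$.

**Theorem 1** (Willems et al., 2005). *Let $x_{j+1}=Ax_j+Bu_j$ with $(A,B)$ controllable, and let $u_{[0,N-1]}$ be persistently exciting of order $\ell+n$. Then the matrix obtained by stacking $H_\ell(u)$ and $[x_0\ \cdots\ x_{N-\ell}]$ has full row rank.*

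### 2.3 Input-output equilibria

**Definition 2.** A pair $(x,w)$ is *$\beta$-stationary* for $\theta$ if $\|Ax+Bu+e-x\|\le\beta$ and $\|Cx+Du+f-y\|\le\beta$. If this holds with $\beta=0$, then $w$ is an *equilibrium*. The set of equilibria is $\mathcal Z_\theta$.

For a minimal system, $[A-I\ \ B]$ is surjective and $\left[\begin{smallmatrix}A-I\\C\end{smallmatrix}\right]$ is injective. Hence $\mathcal Z_\theta$ is an affine set of dimension $m$ that depends continuously on $\theta$.

For a setpoint $r=(u^T,y^T)\in\mathcal R$, the offset cost is $\phi(w)=\|w-r\|_M^2$ with $M=\operatorname{diag}(S,T)\succeq0$. The *optimal reachable equilibrium* $w^{sr}(\theta)$ minimizes $\phi$ on $\mathcal Z_\theta\cap\mathbb W^s$, where $\mathbb W^s=\mathbb U^s\times\mathbb Y^s$. Its cost is $J^*$. We omit $r$ from the notation, and also $\theta$ when it is clear.

**Assumption 3.** The sets $\Theta$ and $\mathcal R$ are compact. The sets $\mathbb W$ and $\mathbb W^s\subseteq\operatorname{int}\mathbb W$ are compact and convex. For each $\theta\in\Theta$, the realization is minimal, $\mathcal Z_\theta$ meets $\operatorname{int}\mathbb W^s$, and $M$ is positive definite on the subspace parallel to $\mathcal Z_\theta$.

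This assumption is in force throughout. Its last part is the strong convexity condition of Berberich et al. (2020). The conditions on $\theta$ are open, so any system that satisfies them is an interior point of a suitable $\Theta$.

**Lemma 4.** *There are $c_s\ge1$ and $\sigma,\mu>0$ such that the following holds for all $\theta\in\Theta$ and $r\in\mathcal R$.*

*(a) If $w\in\mathbb W^s$, $\operatorname{dist}(w,\mathcal Z)\le\beta$ and $\|z\|\le\beta\le\sigma$, then $\mathbb W^s\cap(\mathcal Z+z)$ contains a point within $c_s\beta$ of $w$.*

*(b) $\|h\|_M^2\ge\mu\|h\|^2$ for $h$ parallel to $\mathcal Z$, and $\phi(w)-J^*\ge\mu\|w-w^{sr}\|^2$ on $\mathcal Z\cap\mathbb W^s$.*

*(c) If $(x,w)$ is $\beta$-stationary, then $\operatorname{dist}(w,\mathcal Z)\le c_s\beta$. If also $w\in\mathbb W$ and $\beta\le1$, then $\|x\|\le c_s$.*

*Proof.* (a) By compactness, there is $\sigma>0$ such that each $\mathcal Z_\theta$ contains a point $w^\circ$ with $\mathbb B(w^\circ,2\sigma)\subseteq\mathbb W^s$. Let $\beta>0$, choose $g$ with $w-g\in\mathcal Z$ and $\|g\|\le\beta$, and put $s=\beta/\sigma$. The vector $h=(z-(1-s)g)/s$ has norm at most $2\sigma$. Thus $(1-s)w+s(w^\circ+h)$ lies in $\mathbb W^s\cap(\mathcal Z+z)$, within $s\operatorname{diam}\mathbb W^s$ of $w$.

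(b) This follows from compactness and from the optimality condition $\nabla\phi(w^{sr})^\top(w-w^{sr})\ge0$.

(c) The matrices $[A-I\ \ B]$ and $\left[\begin{smallmatrix}A-I\\C\end{smallmatrix}\right]$ have uniformly bounded right and left inverses, respectively. ∎

For a shift $z\in\mathbb R^q$, define

$$
J(z)=\min\{\phi(w): w\in\mathbb W^s\cap(\mathcal Z+z)\},\qquad \bar J(\varepsilon)=\max_{\|z\|\le\varepsilon}J(z).
$$

We set $J(z)=\infty$ if the problem is infeasible. The function $J$ is convex, and it is finite for $\|z\|\le2\sigma$.

**Definition 5.** For $0<\varepsilon\le\sigma$, the *resolution* of the steady-state problem is

$$
\rho_\theta(\varepsilon)=\max_{w\in\mathcal K(\varepsilon)}\|w-w^{sr}\|,\qquad
\mathcal K(\varepsilon)=\{w\in\mathbb W^s:\operatorname{dist}(w,\mathcal Z_\theta)\le\varepsilon,\ \phi(w)\le\bar J(\varepsilon)\}. \tag{2}
$$

A point of $\mathcal K(\varepsilon)$ is an equilibrium up to an error $\varepsilon$, and its cost could be optimal up to the same error.

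Let $\omega(\varepsilon)=\bar J(\varepsilon)-J^*$. This function is convex, and its slope $\omega'(0)\ge0$ is the largest shadow price of the steady-state equations. We call $h\ne0$ a *free direction* if $w^{sr}+h\in\mathcal Z\cap\mathbb W^s$ and $\nabla\phi(w^{sr})^\top h=0$.

**Proposition 6.** *(a) Uniformly in $\theta$ and $r$, we have $\varepsilon\le\rho(\varepsilon)=O\big(\varepsilon+(J^*)^{1/4}\sqrt\varepsilon\big)$.*

*(b) Fix $\theta$ and $r$, and let $\varepsilon\to0$. If $\omega'(0)>0$ and a free direction exists, then $\rho(\varepsilon)$ has exact order $\sqrt\varepsilon$. If $\mathbb W^s$ is a polytope and either condition fails, then $\rho(\varepsilon)$ has exact order $\varepsilon$.*

*Proof.* (a) There is $z$ with $\|z\|=\operatorname{dist}(\mathcal Z+z,\mathcal Z)=\varepsilon$. The minimizer defining $J(z)$ lies in $\mathcal K(\varepsilon)$, so $\rho(\varepsilon)\ge\varepsilon$.

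Now let $w\in\mathcal K(\varepsilon)$, say $w\in\mathcal Z+z$ with $\|z\|\le\varepsilon$, and let $w'$ attain $J(-z)$. The midpoint of $w$ and $w'$ lies in $\mathcal Z\cap\mathbb W^s$. Expanding $\phi$ at $w^{sr}$ and applying the optimality condition to this midpoint gives

$$
\|w-w^{sr}\|_M^2+\|w'-w^{sr}\|_M^2\le\phi(w)+\phi(w')-2J^*\le2\omega(\varepsilon).
$$

Lemma 4(b), applied to $w-z-w^{sr}$, yields $\rho=O(\varepsilon+\sqrt\omega)$. Lemma 4(a), applied to $w^{sr}$, yields $\omega=O(\sqrt{J^*}\,\varepsilon+\varepsilon^2)$.

(b) Along a free direction, $\phi(w^{sr}+sh)=J^*+s^2\|h\|_M^2$. Since $\omega(\varepsilon)\ge\omega'(0)\varepsilon$, the first claim follows.

Let $\mathbb W^s$ be a polytope. Then $J$ is piecewise quadratic (Rockafellar and Wets, 1998, Chapter 11), and $\bar J(\varepsilon)$ is attained at a vertex of the cube $\|z\|\le\varepsilon$. Hence $\omega'(0)=0$ implies $\omega=O(\varepsilon^2)$ and $\rho=O(\varepsilon)$.

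If there is no free direction, then $\nabla\phi(w^{sr})^\top(w-w^{sr})\ge c\|w-w^{sr}\|$ holds with some $c>0$ at the vertices of $\mathcal Z\cap\mathbb W^s$, and hence on this whole set. By Lemma 4(a), each point of $\mathcal K(\varepsilon)$ is within $O(\varepsilon)$ of a point of $\mathcal Z\cap\mathbb W^s$ with cost $J^*+O(\varepsilon)$. Again $\rho=O(\varepsilon)$. ∎

We call $w^{sr}$ *sensitive* if it has a free direction and does not minimize $\phi$ over all of $\mathbb W^s$. In that case $J(z)<J(0)$ for some $z$, so $\omega'(0)>0$ by convexity, and $\rho$ has order $\sqrt\varepsilon$. For example, every optimum in $\operatorname{int}\mathbb W^s$ with $J^*>0$ is sensitive.

Curved constraints give the remaining exponents. For $1<\beta<2$, let

$$
\mathbb U^s=\{|u_1|^\beta+|u_2|^\beta\le1\},\quad \mathbb Y^s=[-2,2],\quad \mathcal Z=\{y=u_2\},\quad M=I,\quad r=(0,2,2).
$$

Then $w^{sr}=(0,1,1)$ and $\omega=4\varepsilon+4\varepsilon^2$. Points of $\mathcal K(\varepsilon)$ satisfy $1-u_2=O(\varepsilon)$, and hence $|u_1|=O(\varepsilon^{1/\beta})$. For small $\varepsilon$, the equilibria on the boundary of $\mathbb U^s$ with $u_2=1-\varepsilon/2$ belong to $\mathcal K(\varepsilon)$. Thus $\rho$ has exact order $\varepsilon^{1/\beta}$.

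## 3. Data-driven tracking MPC

The scheme alternates between probing around the artificial equilibrium and steering to a new one. It estimates $\mathcal K$ from the latest data and uses the size of the estimate as the next probing amplitude. Section 3.1 states the scheme, and Section 3.2 analyzes the closed loop.

### 3.1 Tracking MPC scheme

Fix $L\ge2n$ and a sequence $\pi_0,\dots,\pi_{N-1}\in\mathbb R^m$ with $\|\pi_i\|\le1$ whose increments $\pi_{i+1}-\pi_i$ are persistently exciting of order $L+2n+1$. The design parameters are $\Lambda,\lambda,\Gamma\ge1$ and $\bar a>0$. Put $\underline a=q\Gamma\varepsilon$.

Time is divided into cycles of length $T_c=N+L+1$. Cycle $k$ starts at $t_k=kT_c$ with an artificial equilibrium $w_k^s=(u_k^s,y_k^s)\in\mathbb W^s$ and an amplitude $a_k\in[\underline a,\bar a]$. Let $\tilde w^k$ be the first $N$ samples of $(u,\tilde y)$ in this cycle. The predictions satisfy

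$$
\begin{aligned}
&\|\bar w_{[-n,L]}-H_{L+n+1}(\tilde w^k)\alpha\|\le\lambda\varepsilon,\qquad \mathbf 1^\top\alpha=1,\qquad \|\alpha\|_1\le\Lambda,\\
&\bar w_{[-n,-1]}=\tilde w^k_{[N-n,N-1]},\\
&\bar w_i=w^s,\quad i\in\mathbb I_{[L-n,L]},\\
&\mathbb B(\bar w_i,\Gamma\varepsilon)\subseteq\mathbb W,\quad i\in\mathbb I_{[0,L]}.
\end{aligned}\tag{3}
$$

Relaxing the Hankel equation follows Berberich et al. (2021), and the condition $\mathbf 1^\top\alpha=1$ is taken from Berberich et al. (2022). The bound on $\alpha$ acts like a trust region in derivative-free optimization (Conn et al., 2009).

Let $\mathcal F_k$ be the compact convex set of all $w^s$ for which (3) has a solution. Let $\mathcal S$ consist of the $2q$ vectors whose only nonzero entry is $\pm\underline a$. With the current setpoint in $\phi$, define

$$
\begin{aligned}
\hat J_k&=\max_{z\in\mathcal S}\ \min\{\phi(w):w\in\mathbb W^s\cap(\mathcal F_k+z)\},\\
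\hat{\mathcal K}_k&=\{w\in\mathbb W^s\cap(\mathcal F_k+\operatorname{conv}\mathcal S):\phi(w)\le\hat J_k\},\qquad
\hat\rho_k=\max_{w\in\hat{\mathcal K}_k}\|w-w_k^s\|.
\end{aligned}\tag{4}
$$

For a weight $Q\succ0$, the optimal control problem is

$$
\min_{\alpha,\bar w,w^s}\ \sum_{i=0}^L\|\bar w_i-w^s\|_Q^2+\phi(w^s)\quad\text{s.t. (3)},\quad w^s\in\mathbb W^s,\quad \phi(w^s)\le\hat J_k. \tag{5}
$$

> **Algorithm 7. Data-driven tracking MPC with adaptive probing**
>
> 1. Apply $u_{t_k+i}=u_k^s+a_k\pi_i$ for $i\in\mathbb I_{[0,N-1]}$ and record $\tilde w^k$.
> 2. Compute (4), solve (5), and apply the optimal inputs $\bar u_0,\dots,\bar u_L$.
> 3. Let $w_{k+1}^s$ be the optimal $w^s$, and let $a_{k+1}=\min\{\bar a,\max\{\underline a,\hat\rho_k\}\}$. Continue with cycle $k+1$.

Since we use the maximum norm, $\hat\rho_k$ can be computed coordinate by coordinate. One cycle therefore requires $4q+1$ convex programs.

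### 3.2 Closed-loop guarantees

We first describe a single cycle. The set $\mathcal F_k$ approximates the equilibria up to $O(\varepsilon)$, whatever the amplitude, on a region of size proportional to the amplitude.

**Lemma 8.** *There are parameters $\Lambda,\lambda,\Gamma,\bar a$ and constants $\kappa\ge\max\{8,c_s+1\}$ and $c_*\ge3$ such that the following holds for all sufficiently small $\varepsilon$ and all $\delta\le\varepsilon$. Let $w_k^s\in\mathbb W^s$ and $a_k\in[\underline a,\bar a]$, and let $(x_{t_k},w_k^s)$ be $a_k$-stationary for $\theta_{t_k}$. Let $\theta\in\Theta$ satisfy $\|\theta-\theta_{t_k}\|\le T_c\varepsilon$. Then:*

*(i) $\mathcal Z_\theta\cap\mathbb B(w_k^s,\kappa a_k)\subseteq\mathcal F_k$, and $\mathbb W^s\cap(\mathcal F_k+z)\ne\emptyset$ whenever $\|z\|\le\underline a$.*

*(ii) Every $w\in\mathcal F_k$ satisfies $\operatorname{dist}(w,\mathcal Z_\theta)\le\Gamma\varepsilon$ and $\|w-w_k^s\|\le(c_*-1)a_k$.*

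*(iii) If the inputs of any solution of (3) are applied, then $w_t\in\mathbb W$ and $\|w_t-w_k^s\|\le c_*a_k$ throughout the cycle. Moreover, $(x_{t_{k+1}},w^s)$ is $\Gamma\varepsilon$-stationary for $\theta_{t_{k+1}}$.*

*Proof.* Write $a=a_k$. We will have $\varepsilon\le a\le1$. The constants are chosen in the order in which they appear.

**Step 1. Comparison with a fixed system.** Let $(x^\circ,w^\circ)$ be the response of the undisturbed system $\theta$, started at $x_{t_k}$, to the inputs applied in the cycle. The state $x_{t_k}$ is bounded by Lemma 4(c), the inputs are bounded, and $\|\theta_t-\theta\|\le2T_c\varepsilon$. Hence the true states and the true and measured outputs differ from this response by at most $c_1\varepsilon$.

The pair $(x_{t_k},w_k^s)$ is $O(a)$-stationary for $\theta$. Therefore, for some $c_2\ge1$, we have $\operatorname{dist}(w_k^s,\mathcal Z_\theta)\le c_2a$, and all these signals stay within $c_2a$ of $(x_{t_k},w_k^s)$ during the probe. Neither $c_1$ nor $c_2$ depends on the design parameters. Set $\kappa=\max\{8,c_sc_2+1\}$ and $H^\circ=H_{L+n+1}(w^\circ_{[0,N-1]})$.

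**Step 2. A candidate solution.** Let $w\in\mathcal Z_\theta\cap\mathbb B(w_k^s,\kappa a)$. Its steady state is within $O(a)$ of $x_{t_k}$, because $\left[\begin{smallmatrix}A-I\\C\end{smallmatrix}\right]$ is injective. By controllability, the last $n$ probe samples of $w^\circ$ can be continued so as to reach this steady state in $n\le L-n$ steps and remain there. This gives a trajectory $\hat w_{[-n,L]}$ of $\theta$. Together with its states, it lies within $c_3a$ of $(x_{t_k},w_k^s)$, for some $c_3\ge c_2$.

The scaled increments $(x_{i+1}^\circ-x_i^\circ)/a$ and $\pi_{i+1}-\pi_i$ form a trajectory of $x^+=Ax+Bu$ with bounded initial state. For this trajectory, the matrix in Theorem 1 has full row rank. By compactness, it has a right inverse that is bounded uniformly in $\theta$ and in the initial state.

The difference between $\hat w$ and the first column of $H^\circ$ is a trajectory of the system without offsets, with initial state and inputs of size $O(a)$. It is therefore a combination, with bounded coefficients, of differences of consecutive columns of $H^\circ$. Thus $\hat w=H^\circ\alpha$ with $\mathbf 1^\top\alpha=1$ and $\|\alpha\|_1\le\Lambda$, which defines $\Lambda$.

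Let $\bar w$ equal the measurements on $\mathbb I_{[-n,-1]}$ and $\hat w$ on $\mathbb I_{[0,L]}$. The first three lines of (3) then hold with $w^s=w$ and $\lambda=(1+\Lambda)\max\{1,c_1\}$.

**Step 3. Accuracy of every solution.** For any solution of (3), $\hat w=H^\circ\alpha$ is a trajectory of $\theta$, since $\mathbf 1^\top\alpha=1$. It satisfies $\|\bar w-\hat w\|\le2\lambda\varepsilon$. Let $\hat x$ be its state.

The last $n$ increments of $\hat w$ are $O(\varepsilon)$, so observability gives $\hat x_{L+1}-\hat x_L=O(\varepsilon)$. Thus $(\hat x_{L+1},w^s)$ is $O(\varepsilon)$-stationary for $\theta$, and $\operatorname{dist}(w^s,\mathcal Z_\theta)=O(\varepsilon)$.

Suppose that $\bar u$ is applied. The first $n$ samples and all inputs of $\hat w$ agree with the corresponding ones of $w^\circ$ up to $O(\varepsilon)$. By observability, so do the states and the remaining outputs. Hence the true trajectory is within $O(\varepsilon)$ of $\bar w$, and $x_{t_{k+1}}-\hat x_{L+1}=O(\varepsilon)$. Choosing $\theta=\theta_{t_{k+1}}$ shows that $(x_{t_{k+1}},w^s)$ is $O(\varepsilon)$-stationary for $\theta_{t_{k+1}}$.

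None of the constants in this step depends on $\Gamma$ or $\bar a$. Let $\Gamma\ge\lambda$ exceed all of them.

**Step 4. Remaining parameters.** Choose $\bar a\le\min\{1,\sigma/c_2\}$ such that $\mathbb B(w,(c_3+1)\bar a)\subseteq\mathbb W$ for all $w\in\mathbb W^s$. Let $\varepsilon$ be so small that $\underline a\le\bar a$. Then the probe respects the constraints, and the candidate of Step 2 satisfies the last line of (3). This proves the inclusion in (i).

For $\|z\|\le\underline a$, Lemma 4(a) gives $w\in\mathbb W^s\cap(\mathcal Z_\theta+z)$ with $\|w-z-w_k^s\|\le(c_sc_2+1)a$. Thus $w-z\in\mathcal F_k$, which completes (i).

Finally, every solution satisfies $\|\bar w_i-w_k^s\|\le\Lambda c_2a+\lambda\varepsilon$. Together with Step 3, this gives (ii) and (iii) with $c_*=\Lambda c_2+2$. ∎

**Theorem 9.** *Let Assumption 3 hold, and choose the parameters as in Lemma 8. There are $c,\bar\varepsilon>0$ with the following property. Suppose that $0\le\delta\le\varepsilon\le\bar\varepsilon$, $\varepsilon>0$, $w_0^s\in\mathbb W^s$ and $a_0\in[\underline a,\bar a]$, and that $(x_0,w_0^s)$ is $a_0$-stationary for $\theta_0$. Then, for every admissible scenario and every setpoint sequence in $\mathcal R$:*

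*(a) All problems in Algorithm 7 are feasible in every cycle.*

*(b) $w_t\in\mathbb W$ for all $t\ge0$.*

*(c) Suppose that on $\mathbb I_{[t_j,t]}$ the setpoint is constant and the parameter stays within $\varepsilon$ of some $\theta\in\Theta$. Then*

$$
\|w_t-w^{sr}(\theta)\|\le c\big(\|w_j^s-w^{sr}(\theta)\|+a_j+\rho_\theta(c\varepsilon)\big).
$$

*If in addition $t-t_j\ge c(1+\log(\bar a/a_j))$, then $\|w_t-w^{sr}(\theta)\|\le c\rho_\theta(c\varepsilon)$.*

*(d) If $\delta\le\varepsilon/(c\log(1/\varepsilon))$ and the setpoint has been constant for the last $c\log(1/\varepsilon)$ steps, then*

$$
\|w_t-w^{sr}(\theta_t)\|\le c\,\rho_{\theta_t}(c\varepsilon).
$$

*Proof.* **(a). Recursive feasibility.** Suppose that the hypotheses of Lemma 8 hold in cycle $k$. By Lemma 8(i), the inner problems in (4) have minimizers $w_z$ for $z\in\mathcal S$. The midpoint of $w_z$ and $w_{-z}$ lies in $\mathbb W^s\cap\mathcal F_k$ and has cost at most $\hat J_k$. Hence (5) is feasible. By Lemma 8(iii) and $\Gamma\varepsilon\le a_{k+1}$, the hypotheses hold again in cycle $k+1$.

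**(b). Constraint satisfaction.** This is Lemma 8(iii).

**(c). Tracking error.** Write $w^{sr}=w^{sr}(\theta)$, $\Delta_k=\|w_k^s-w^{sr}\|$ and $\rho=\rho_\theta(2\underline a)$. Proposition 6 gives $\rho\ge2\underline a$. By Lemma 8(iii), the error in cycle $k$ is at most $\Delta_k+c_*a_k$. It therefore suffices to bound $\Delta_k$ and $a_k$, using the cycles completed between $t_j$ and $t$. Since $w_{k+1}^s\in\hat{\mathcal K}_k$, Lemma 8(ii) gives

$$
\|w_{k+1}^s-w_k^s\|\le\hat\rho_k\le c_*a_k. \tag{6}
$$

**(c.1). Lower bound on $\hat\rho_k$.** We first show that $\operatorname{conv}\{w_z:z\in\mathcal S\}$ meets $\mathcal Z$. If it does not, there is $g$ with $\|g\|_1=1$ such that $g^\top w$ equals a constant $g_0$ on $\mathcal Z$ and $g^\top w_z>g_0$ for all $z\in\mathcal S$. Some $z\in\mathcal S$ satisfies $g^\top z\le-\underline a/q=-\Gamma\varepsilon$. Lemma 8(ii) gives $g^\top(w_z-z)\le g_0+\Gamma\varepsilon$, so $g^\top w_z\le g_0$. This is a contradiction.

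Thus the convex set $\hat{\mathcal K}_k$ contains a point $w'\in\mathcal Z$. The segment from $w'$ to $w^{sr}$ lies in $\mathcal Z\cap\mathbb W^s$, and $\phi\le\hat J_k$ on it. By Lemma 8(i), its part in $\mathbb B(w_k^s,\kappa a_k)$ belongs to $\hat{\mathcal K}_k$. Either $w'$ lies outside this ball, or the segment meets the boundary of the ball, or $w^{sr}$ lies inside. In each case,

$$
\hat\rho_k\ge\min\{\Delta_k,\kappa a_k\}. \tag{7}
$$

**(c.2). Upper bound on $\hat\rho_k$.** Suppose that $\kappa a_k\ge\Delta_k+2\rho$. For $z\in\mathcal S$, the minimizer $w$ defining $J(z)$ lies in $\mathcal K(2\underline a)$. Hence $\|w-z-w_k^s\|\le\kappa a_k$ and $w-z\in\mathcal F_k$. It follows that $\hat J_k\le\bar J(2\underline a)$. All points of $\hat{\mathcal K}_k$ are within $\Gamma\varepsilon+\underline a\le2\underline a$ of $\mathcal Z$, so $\hat{\mathcal K}_k\subseteq\mathcal K(2\underline a)$. We obtain

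$$
\kappa a_k\ge\Delta_k+2\rho\quad\Longrightarrow\quad\Delta_{k+1}\le\rho,\quad\hat\rho_k\le\Delta_k+\rho. \tag{8}
$$

**(c.3). Descent at full amplitude.** Suppose that $k>j$, $a_k=\bar a$ and $\Delta_k\ge4\bar a$. Since $w_k^s\in\mathcal F_{k-1}$, Lemmas 8(ii) and 4(a) give $w'\in\mathcal Z\cap\mathbb W^s$ within $O(\varepsilon)$ of $w_k^s$. Move from $w'$ towards $w^{sr}$ by the distance $\bar a$, and call the result $w''$. Convexity and Lemma 4(b) give

$$
\phi(w')-\phi(w'')\ge\mu\bar a\|w'-w^{sr}\|\ge\mu\bar a^2 .
$$

For each $z\in\mathcal S$, Lemma 4(a) provides a point of $\mathbb W^s\cap(\mathcal Z+z)$ within $O(\varepsilon)$ of $w''$. By Lemma 8(i), this point lies in $\mathcal F_k+z$. For small $\bar\varepsilon$, therefore,

$$
\phi(w_{k+1}^s)\le\hat J_k\le\phi(w_k^s)-\mu\bar a^2/2. \tag{9}
$$

**(c.4). Evolution of the amplitude.** We distinguish two kinds of cycles.

**Case 1:** $\kappa a_k\ge\Delta_k+2\rho$ or $\Delta_k\le2\rho$. If the first inequality holds, we use (8). Otherwise $\Delta_k\le2\rho$ and $a_k<\rho/2$, and we use (6). Either way,

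$$
\Delta_{k+1}\le2c_*\rho,\qquad a_{k+1}\le\Delta_k+c_*\rho. \tag{10}
$$

**Case 2:** Both inequalities fail. Then $a_k<\Delta_k/4$, and (7) gives $\hat\rho_k\ge4a_k$. Consider a run of consecutive cycles $i,\dots,i'$ of this kind. We claim that, for a constant $c_4\ge1$,

$$
\Delta_k+a_k\le c_4\Delta_i,\qquad k\in\mathbb I_{[i,i'+1]}. \tag{11}
$$

As long as $\hat\rho_k\le\bar a$, we have $a_{k+1}=\hat\rho_k$, and (6) gives

$$
\Delta_{k+1}-2a_{k+1}\le\Delta_k-a_{k+1}\le\Delta_k-2a_k .
$$

Hence $\Delta_k/2\le\Delta_k-2a_k\le\Delta_i$ and $\hat\rho_k\le c_*\Delta_i/2$. These bounds hold in the run up to and including the first cycle with $\hat\rho_k>\bar a$. If there is no such cycle, they imply (11) by (6). If there is one, then $\Delta_i\ge2\bar a/c_*$, and (11) holds because $\mathbb W^s$ is bounded.

During a run, the amplitude at least quadruples until it reaches $\bar a$, where it stays. From then on (9) applies, except possibly in cycle $j$. Since $\phi$ is bounded on $\mathbb W^s$, a run starting at $j$ has at most $\log_4(\bar a/a_j)+O(1)$ cycles.

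**Combination.** Let $k_1\ge j$ be the first cycle in Case 1. By (10) and (11), $\Delta_k+a_k=O(\Delta_j+a_j+\rho)$ for $k\le k_1+1$. Every later run starts directly after a cycle in Case 1. Hence $\Delta_k\le2c_*c_4\rho$ for $k\ge k_1+1$, and $a_k=O(\rho)$ for $k\ge k_1+2$. Together with the bound on the length of the first run, this proves (c).

**(d). Slow drift.** Apply (c) with $\theta=\theta_t$ on a window of length $O(\log(\bar a/\underline a))=O(\log(1/\varepsilon))$, and enlarge $c$. ∎

The scheme is never told whether the setpoint is reachable or which constraints are active. The amplitude adjusts through (7) and (8). Excitation is generated by the scheme and does not have to be assumed.

The theorem has several restrictions. The parameters depend on $\Theta$ and are obtained by compactness, so the constants may be large, especially for unstable systems. The initial condition must be near an equilibrium, although for $a_0=\bar a$ this neighborhood does not shrink with $\varepsilon$. If the drift is faster than (d) allows, one can run the scheme with $\varepsilon$ increased to order $\delta\log(1/\delta)$. We do not know whether this logarithm is necessary.

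## 4. Limits of robust tracking

In this section, we fix a setpoint and an interior point $\theta^0=(A,B,C,D,e,f)$ of $\Theta$. In the lower bounds, $\mathcal Z$, $J$, $\rho$ and $w^{sr}$ refer to $\theta^0$, and constants may depend on $\theta^0$ and the setpoint. The controller and the initial state are arbitrary. The controller may know $\theta^0$, $\varepsilon$ and $\delta$, and it need not respect the constraints. Its *nominal run* $w_t^0$ is the closed loop for $\theta_t\equiv\theta^0$ and $d_t=v_t=0$.

The proofs compare two systems that produce the same data, as in the two-point method of statistics (Donoho and Liu, 1991).

### 4.1 Undetectable changes of the system

Let $\zeta=(\zeta^u,\zeta^y):\mathbb R^q\to\mathbb R^q$ be affine. With $\hat w=(u,Cx+Du+f)$, define the system $\theta^\zeta$ by

$$
x^+=Ax+B\big(u-\zeta^u(\hat w)\big)+e,\qquad y=Cx+D\big(u-\zeta^u(\hat w)\big)+f+\zeta^y(\hat w).
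$$

The difference $\theta^\zeta-\theta^0$ is linear in $\zeta$. Let $Pz=(0,z^y-Dz^u)$ and $\nu=\max\{\|B\|,1+\|D\|\}$. Substitution shows that

$$
w\in\mathcal Z_{\theta^\zeta}\iff w=\hat w+P\zeta(\hat w)\ \text{ and }\ w-\zeta(\hat w)\in\mathcal Z\ \text{ for some }\hat w. \tag{12}
$$

**Lemma 10.** *Let $\chi_t\in[0,1]$ and $\theta_t=\theta^{\chi_t\zeta}$. There are $d_t,v_t$ of norm at most $\nu\chi_t\|\zeta(w_t^0)\|$ for which the states, inputs and measurements equal those of the nominal run. The true trajectory is $w_t=w_t^0+\chi_tP\zeta(w_t^0)$.*

*Proof.* Take $d_t=\chi_tB\zeta^u(w_t^0)$ and $v_t=-\chi_t(\zeta^y-D\zeta^u)(w_t^0)$, and use induction on $t$. ∎

We choose $\zeta$ so that a prescribed point $w_1\in\mathbb W^s\cap(\mathcal Z+z_1)$ becomes an equilibrium. Put $\hat w_1=w_1-Pz_1$, and suppose that $R=\|\hat w_1-w^{sr}\|>0$. Using a coordinate that attains this norm, we find an affine function $s$ with

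$$
s(w^{sr})=0,\qquad s(\hat w_1)=1,\qquad |s(w)|\le\|w-w^{sr}\|/R .
$$

For a given $z_0$, let $z(s)=z_0+s(z_1-z_0)$ and $\zeta(w)=z(s(w))$. By (12), $w_1$ is an equilibrium of $\theta^\zeta$.

Suppose that $\theta^\zeta\in\Theta$, and apply (12) to its optimum $w'=w^{sr}(\theta^\zeta)$. We obtain a number $s'$ with

$$
J(z(s'))\le\phi(w')\le\phi(w_1),\qquad \|w'-w^{sr}\|\ge|s'|R-\nu\|z(s')\|. \tag{13}
$$

The optimum is unique. Thus either $\phi(w')<\phi(w_1)$, or $w'=w_1$ and we take $s'=1$.

### 4.2 Asymptotic error

**Theorem 11.** *There are $c,\bar\varepsilon>0$ such that, for $0<\delta\le\varepsilon\le\bar\varepsilon$ and every controller, some admissible scenario satisfies*

$$
\limsup_{t\to\infty}\|w_t-w^{sr}(\theta_t)\|\ge c\,\rho_{\theta^0}(c\varepsilon).
$$

*In this scenario, $\theta_0=\theta^0$ and $\theta_t$ is eventually constant.*

*Proof.* Let $\beta=\varepsilon/(4\nu)$ and $\rho=\rho(\beta)$. A constant $K\ge10$ is fixed below.

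**Case 1:** $\rho\le K\varepsilon$. Keep $\theta_t=\theta^0$, and choose $g$ with $\|g\|=1$ and $\|Cg\|=\|C\|>0$. The input $u_{t+1}$ does not depend on $d_t$. The choices $d_t=\pm\varepsilon g$ therefore give outputs $y_{t+1}$ that differ by $2\varepsilon\|C\|$. Choosing the worse sign at each step keeps the error at least $\varepsilon\|C\|\ge\|C\|\rho/K$.

**Case 2:** $\rho>K\varepsilon$. Take $w_1\in\mathcal K(\beta)$ with $\|w_1-w^{sr}\|=\rho$, and $z_1$ with $w_1\in\mathcal Z+z_1$ and $\|z_1\|\le\beta$. Let $z_*$ attain $\bar J(\beta)$, and set

$$
z_0=2z_*-z_1 .
$$

Then $\|z(s)\|\le(3+4|s|)\beta$ and $R\ge\rho-\nu\beta\ge\rho/2$. Hence $\|\theta^\zeta-\theta^0\|=O(\varepsilon+1/K)$. For large $K$ and small $\bar\varepsilon$, the segment from $\theta^0$ to $\theta^\zeta$ lies in $\Theta$.

The function $s\mapsto J(z(s))$ is convex, and

$$
J(z(\tfrac12))=\bar J(\beta)\ge\phi(w_1)\ge J(z(1)).
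$$

It follows that $J(z(s))\ge\phi(w_1)$ for all $s\le\frac12$. By (13) and the remark after it, $s'>\frac12$. Since $\nu\beta\le\rho/40$, we get

$$
\|w'-w^{sr}\|\ge s'(R-10\nu\beta)\ge\tfrac12(\rho-11\nu\beta)\ge0.36\rho .
$$

If the nominal run has asymptotic error at least $\rho/8$, we are done. Otherwise $\|w_t^0-w^{sr}\|\le\rho/8$ from some time on. Then $|s(w_t^0)|\le\frac14$ and $\nu\|\zeta(w_t^0)\|\le4\nu\beta=\varepsilon$. From this time on, raise $\chi_t$ from $0$ to $1$ slowly enough to respect the drift bound. The scenario of Lemma 10 is admissible, and its error is eventually at least $0.36\rho-\rho/8-\varepsilon\ge\rho/8$. ∎

Theorems 9 and 11 match in a local minimax sense: a controller that beats the bound at $\theta^0$ fails to beat it at a nearby system.

For $\delta=0$, a controller could probe strongly once and store the result. Even then, Case 2 restricts stability estimates such as Theorem 9(c). If the nominal run stays within $\rho/8$ of $w^{sr}$ from $t=0$ on, we may take $\chi_t\equiv1$. The controller then fails on the time-invariant system $\theta^\zeta$.

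Algorithm 7 depends on $\varepsilon$ and keeps probing when no noise is present. We now show that, at a sensitive optimum, a robust controller cannot converge in the nominal run.

**Lemma 12.** *Let $w^{sr}$ be sensitive. There are $c_5,c_6,\tau_0>0$ with $c_5\tau_0\le1$ such that, for each $\tau\in(0,\tau_0]$, some affine $\zeta$ satisfies $\theta^{\chi\zeta}\in\Theta$ for $\chi\in[0,1]$ and*

$$
\|\theta^\zeta-\theta^0\|\le c_5\tau,\qquad \nu\|\zeta(w)\|\le c_5\tau\|w-w^{sr}\|,\qquad \|w^{sr}(\theta^\zeta)-w^{sr}\|\ge c_6\tau .
$$

*Proof.* Let $h$ be a free direction, and let $w^-\in\mathbb W^s$ satisfy $\phi(w^-)<J^*$. With $\gamma=(1+\|h\|_M^2)/(J^*-\phi(w^-))$, put

$$
w_1=(1-\gamma\tau^2)(w^{sr}+\tau h)+\gamma\tau^2w^-,\qquad z_1=\gamma\tau^2(w^--w^{sr}),\qquad z_0=0 .
$$

For small $\tau$, we have $w_1\in\mathbb W^s\cap(\mathcal Z+z_1)$ and $R\ge\tau\|h\|/2$. This gives the first two bounds, and $\theta^{\chi\zeta}\in\Theta$ follows for small $\tau_0$.

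By convexity, $\phi(w_1)\le J^*-\tau^2$. Let $g$ be a subgradient of $J$ at $0$. Then (13) gives $s'g^\top z_1\le-\tau^2$, so $|s'|$ is bounded below independently of $\tau$. The last bound follows from $\|w'-w^{sr}\|\ge|s'|(R-\nu\|z_1\|)$. ∎

**Theorem 13.** *Let $w^{sr}$ be sensitive. There is $c>0$ such that the following holds for every controller and all $\varepsilon,\delta>0$.*

*(a) If $\limsup_t\|w_t^0-w^{sr}\|<b$, then some admissible scenario satisfies*

$$
\liminf_{t\to\infty}\|w_t-w^{sr}(\theta_t)\|\ge c\min\{1,\varepsilon/b\}-2b .
$$

*(b) If $w_t^0\to w^{sr}$, then in some admissible scenario the error converges to a limit of at least $c$. In this scenario, $\theta_t$ is eventually constant and $\|d_t\|,\|v_t\|\le\|w_t^0-w^{sr}\|$.*

*Proof.* For (a), use Lemma 12 with $\tau=\min\{\tau_0,\varepsilon/(c_5b)\}$. Once the nominal error stays below $b$, raise $\chi_t$ slowly to $1$. By Lemma 10, the scenario is admissible and $\|w_t-w^{sr}\|\le2b$, while the optimum has moved by at least $c_6\tau$.

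For (b), take $\tau=\tau_0$ and start the drift once the nominal error stays below $\varepsilon$. Then $w_t\to w^{sr}(\theta^0)$, which is at distance at least $c_6\tau_0$ from the new optimum. ∎

The constant in (b) is independent of $\varepsilon$ and $\delta$. Hence no controller makes the tracking error input-to-state stable with respect to noise and drift, whatever the gain function.

Cumulative bounds like that of Köhler (2026) cannot extend to sensitive optima either. Such a bound makes the nominal error square summable. The scenario in (b) then has finite noise energy and finite parameter variation, but a permanent offset. State measurements do not help, since Lemma 10 leaves the state unchanged.

If $I-A$ is invertible, with steady-state gain $G$, each shift $z$ can be replaced by the equivalent shift $(0,z^y-Gz^u)$. Then $d_t=0$, so Theorem 13 holds with measurement noise and drift alone.

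### 4.3 Mean-square error

If errors are averaged over time, rare large probes become worthwhile. Define

$$
\mathrm{RMS}=\limsup_{t\to\infty}\Big(\frac1t\sum_{i=0}^{t-1}\|w_i-w^{sr}(\theta_i)\|^2\Big)^{1/2},\qquad \eta=\varepsilon+\varepsilon^{2/5}\delta^{1/5}.
$$

The upper bound requires a Lipschitz optimum.

**Assumption 14.** There are $c_L,\beta_0>0$ with the following property. Let $\theta\in\Theta$, and let $\mathcal Z'$ be an $m$-dimensional affine set such that every point of $\mathcal Z_\theta\cap\mathbb W^s$ is within $\beta\le\beta_0$ of $\mathcal Z'$. Then $\phi$ has a unique minimizer on $\mathcal Z'\cap\mathbb W^s$, and it is within $c_L\beta$ of $w^{sr}(\theta)$.

By strong regularity (Robinson, 1980) and compactness, this holds if $\mathbb W^s$ is a polytope and, for each $\theta$, the constraints active at the optimum are linearly independent on $\mathcal Z_\theta$.

**Theorem 15.** *There are $c,\bar\varepsilon>0$ such that the following holds for $0<\delta\le\varepsilon\le\bar\varepsilon$.*

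*(a) If $w^{sr}(\theta^0)$ is sensitive, then every controller has $\mathrm{RMS}\ge\eta/c$ in some admissible scenario.*

*(b) Under Assumption 14 and the initial conditions of Theorem 9, a variant of Algorithm 7 satisfies the constraints and has $\mathrm{RMS}\le c\eta$ in every admissible scenario.*

*Proof.* **(a). Lower bound.** The scenario in Case 1 of Theorem 11 gives $\mathrm{RMS}\ge\varepsilon\|C\|$. It remains to obtain the order $\tau=(\varepsilon^2\delta)^{1/5}$.

Take $\zeta$ from Lemma 12, and let $W=\lceil c_5\tau/\delta\rceil$. Since $\tau\ge\delta$, we have $W\le(c_5+1)\tau/\delta$. Choose $\xi>0$ with $\xi\le c_6/3$ and $\xi c_5\sqrt{c_5+1}\le1$. Divide time into windows of length $3W$. Call a window *quiet* if the squared nominal errors in it sum to at most $\xi^2\tau^2W$. In a quiet window,

$$
\nu\|\zeta(w_t^0)\|\le c_5\xi\tau^2\sqrt W\le\tau^{5/2}\delta^{-1/2}=\varepsilon .
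$$

In each quiet window, let $\chi_t$ rise to $1$ in $W$ steps, stay there for $W$ steps, and return to $0$. In the other windows, let $\chi_t=0$. The scenario of Lemma 10 is admissible.

In the middle third of a quiet window, the error is at least $c_6\tau-2\|w_t^0-w^{sr}\|$. By the triangle inequality in $\ell_2$, the squared errors there sum to at least $(c_6-2\xi)^2\tau^2W\ge\xi^2\tau^2W$. The other windows satisfy this bound by definition. Thus $\mathrm{RMS}\ge\xi\tau/\sqrt3$.

**(b). Upper bound.** Run cycle $0$ as in Algorithm 7, and let $K=\lceil\eta/\delta\rceil$. Use the large amplitude $\bar a\varepsilon/\eta$ in cycles $1,K+1,2K+1,\dots$, and the amplitude $c_7\eta$ in all others. The constant $c_7\ge q\Gamma$ is fixed below. Since $\varepsilon\le\eta\le2\varepsilon^{3/5}$, we have $\underline a\le c_7\eta\le\bar a\varepsilon/\eta\le\bar a$ for small $\varepsilon$.

After each large probe, choose an $m$-dimensional affine set $\mathcal Z'$ such that all of $\mathcal F_k$ is within $\Gamma\varepsilon$ of it. Such a set exists by Lemma 8(ii). Let $w^\dagger$ minimize $\phi$ on $\mathcal Z'\cap\mathbb W^s$. In every cycle $k\geq1$, apply a solution of (3) whose $w^s$ is a point of $\mathcal F_k\cap\mathbb W^s$ nearest to the latest $w^\dagger$. Lemma 8 gives feasibility and constraint satisfaction as before.

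For $k\ge1$, Lemmas 8(ii) and 4(a) give $w'\in\mathcal Z_{\theta_{t_k}}\cap\mathbb W^s$ within $c_s\Gamma\varepsilon$ of $w_k^s$. Since $\kappa\ge c_s+1$,

$$
\mathcal Z_{\theta_{t_k}}\cap\mathbb B(w',a_k)\subseteq\mathcal F_k. \tag{14}
$$

After a large probe, affine extrapolation from (14) shows that any fixed bounded part of $\mathcal Z_{\theta_{t_k}}$ is within $O(\varepsilon/a_k)=O(\eta)$ of $\mathcal Z'$. Until the next large probe, the parameter moves by $O(K\delta)=O(\eta)$. Lemma 4(c) and Assumption 14 therefore give $\|w^\dagger-w^{sr}(\theta_t)\|=O(\eta)$ during this period.

Let $\Delta_k=\|w_k^s-w^{sr}(\theta_{t_k})\|$. By (14), moving from $w'$ towards the optimum by at most $a_k$ gives a point of $\mathcal F_k\cap\mathbb W^s$. Hence

$$
\Delta_{k+1}\le\max\{\Delta_k-a_k,0\}+c_8\eta ,
$$

where $c_8$ does not depend on $c_7$. With $c_7\ge2c_8$, we get $\Delta_k\le c_8\eta$ after finitely many cycles. Lemma 8(iii) now yields

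$$
\mathrm{RMS}^2=O\Big(\eta^2+\frac{\varepsilon^2}{\eta^2K}\Big)=O\Big(\eta^2+\frac{\varepsilon^2\delta}{\eta^3}\Big)=O(\eta^2),
$$

because $\eta^5\ge\varepsilon^2\delta$. ∎

The factor $\delta^{2/5}$ in the squared error agrees with the exponent found by Luo et al. (2022) for the regret of unconstrained stochastic linear-quadratic control. Here it arises for bounded noise, from the need to verify that an equilibrium is still optimal.

## 5. Numerical example

We evaluate the criteria for the four-tank system in Berberich et al. (2020). Its steady-state gain is

$$
G\approx\begin{bmatrix}0.215&0.429\\0.472&0.280\end{bmatrix}.
$$

We use $S=0$, $T=200I$, $\mathbb U^s=[-1.188,1.188]\times[-1.98,1.98]$ and $\mathbb Y^s=[0.012,1.188]^2$. Solving the steady-state problem and applying Proposition 6 gives the following.

| Target $y^T$ | Optimal input $u^{sr}$ | Type of optimum | Order of $\rho(\varepsilon)$ |
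|---|---|---|---|
| $(1,\,1)$ | $(1.05,\,1.81)$ | reachable | $\varepsilon$ |
| $(1.5,\,1.5)$ | $(1.188,\,1.98)$ | unreachable, no free direction | $\varepsilon$ |
| $(1.1,\,0.6)$ | $(0.278,\,1.98)$ | sensitive | $\sqrt\varepsilon$ |

In the third row, only the second pump is saturated and $y^{sr}\approx(0.910,0.687)$. Let $\varepsilon=10^{-4}$, and suppose that the term $0.02(u_1-u_1^{sr})$ is slowly added to the first output. Measurement noise can hide this change as long as $|u_1-u_1^{sr}|\le0.005$. Yet the optimal value of $u_1$ moves by

$$
\frac{0.02\cdot0.190}{0.235^2+0.472^2}\approx0.0137 .
$$

Every controller therefore has an asymptotic error of at least $0.005$ in $u_1$, either in the nominal run or after this change. This is fifty times the noise bound, for a stable and well-conditioned system.

## 6. Conclusion

For small noise and slow drift, the resolution (2) determines the achievable accuracy in tracking the optimal reachable equilibrium of an unknown linear system, up to constants in the error and in the noise level. A data-driven tracking MPC scheme started near an equilibrium attains this accuracy while satisfying hard constraints. At sensitive optima, the error scales with the square root of the noise, and a robust controller cannot also converge exactly. If such an optimum is Lipschitz, rare large probes achieve the optimal root-mean-square error $\varepsilon+\varepsilon^{2/5}\delta^{1/5}$. Open questions include the necessity of the logarithm in the drift condition, a one-step implementation with less conservative constants, and the extension to nonlinear systems.
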